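\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{indentfirst}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\big(#1\,\big|\,#2\big)}

\begin{document}

\title{A Short Proof of Solvability for Forward-Backward Stochastic Differential Equations Driven by L\'evy Processes under Domination-Monotonicity Conditions}
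\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider fully coupled forward-backward stochastic differential equations with delay and anticipation, driven by a Brownian motion and the Teugels martingales of a L\'evy process. Under Lipschitz and domination-monotonicity conditions, Xu, Tang and Meng obtained unique solvability on any finite horizon, together with two estimates, by the method of continuation. We prove their theorem with one application of the contraction principle. We take the integrands and the terminal value as unknowns, and show that an explicit injective linear operator turns the residual of the Picard map into a strongly monotone map. Existence, uniqueness and both estimates follow from this one inequality. The proof uses no family of auxiliary equations and no solvability theorem for delayed or anticipated equations.
\end{abstract}

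\section{Introduction}

Nonlinear backward stochastic differential equations (BSDEs) go back to Pardoux and Peng \cite{PP}, and coupled forward-backward equations (FBSDEs) to Antonelli \cite{An}. A coupled equation with Lipschitz coefficients may have no solution, so some structure is needed. Hu and Peng \cite{HP} assumed monotonicity and used the method of continuation, which Yong \cite{Yo} and Peng and Wu \cite{PW} developed further. In that method one joins the equation to a solvable one by a family of equations, proves an estimate that is uniform along the family, and advances by repeated fixed point arguments. Yu \cite{Yu} later formulated the domination-monotonicity conditions, which fit the Hamiltonian systems of linear-quadratic (LQ) control.

For L\'evy noise, the basic tool is the representation theorem of Nualart and Schoutens \cite{NS}, to which Bahlali, Eddahbi and Essaky \cite{BEE} added an independent Brownian motion. A delay in the state leads by duality to the anticipated BSDEs of Peng and Yang \cite{PY}. Li and Wu \cite{LW} solved the uncoupled delayed and anticipated equations with L\'evy noise. Xu, Tang and Meng \cite{XTM} then studied the fully coupled system, which they call an FBSDELDA:
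\begin{equation}\label{eq:main}
\left\{\begin{aligned}
dx(t)&=b(t,\theta,\theta_-,Y_+)\,dt+\sigma(t,\theta,\theta_-,Y_+)\,dW(t)
 +\sum_{i\ge1}g^{(i)}(t,\theta,\theta_-,Y_+)\,dH^{(i)}(t),\\
dy(t)&=f(t,\theta,x_-,\theta_+)\,dt+z(t)\,dW(t)+\sum_{i\ge1}k^{(i)}(t)\,dH^{(i)}(t),\qquad t\in[0,T],\\
x(0)&=\lambda(0),\quad y(T)=\Phi(x(T)),\quad
\theta=\Lambda\ \text{on }[-\delta,0),\quad \theta=0\ \text{on }(T,T+\delta].
\end{aligned}\right.
\end{equation}
Here $Y=(y,z,k)$, $\theta=(x,Y)$, $\delta>0$, and $\lambda$ is the $x$-component of the history $\Lambda$. For a process $\phi$ we write
\[
\phi_-(t)=\phi(t-\delta),\qquad \phi_+(t)=\E[\phi(t+\delta)\mid\cF_t].
\]
In $g$, the processes $x$ and $y$ enter through their left limits. We put $h=(b,\sigma,g)$ and $\Gamma=(f,h)$.

The main result of \cite{XTM}, their Theorem 3.1, gives unique solvability of \eqref{eq:main}, an a priori bound and a stability estimate under Lipschitz and domination-monotonicity conditions. Its proof starts from the two solvability theorems of \cite{LW} and adds an estimate for each. It then builds a family of coupled equations, proves a uniform estimate for the family, and finishes with a continuation lemma. Every proof we know under domination-monotonicity conditions uses continuation, and the method remains standard in recent work on related equations \cite{FG,Wu,ZMT}.

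In this paper we give a direct proof of that theorem. Remark \ref{rmk:reading} says how we read its hypotheses. Let $u$ consist of the integrands of the forward equation, the drift of the backward equation and the terminal value. Integration recovers $\theta$ from $u$, and \eqref{eq:main} becomes $u=\Psi(u)$ in a Hilbert space. Let hats denote differences, and let $\cD\ge0$ be the quadratic term in the monotonicity condition. There are explicit linear operators $\cJ$ and $\cE$, the second being multiplication by positive weights, and a constant $\kappa$ such that
\[
\ip{u}{\cJ u}=0,\qquad
\ip{\wh u-\wh\Psi}{\cJ\wh u}\ge\cD,\qquad
\ip{\wh u-\wh\Psi}{\cE\wh u}\ge\tfrac14\ip{\wh u}{\cE\wh u}-\kappa\cD.
\]
The first relation is It\^o's product rule, the second comes from monotonicity, and the third from domination. Hence $(\cE+\kappa\cJ)^*$ is injective, and $u\mapsto(\cE+\kappa\cJ)^*(u-\Psi(u))$ is strongly monotone. One contraction finds its zero. Apart from basic stochastic calculus, the only result we quote is martingale representation.

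The ingredients have a history. Exponential weights are due to Bielecki \cite{Bi} and are standard for BSDEs \cite{EPQ,PY}. The use of It\^o's formula for $\langle\wh x,\wh y\rangle$ comes from \cite{HP}, and Yong's bridges \cite{Yo} combine this product with weighted squares inside the continuation method. Controlling one coupling by domination and the other by the Lipschitz bound follows \cite{Yu,XTM}. The contraction for a strongly monotone map is Zarantonello's \cite{Za}. Gaining coercivity by transforming the test vector is known for linear partial differential equations as $T$-coercivity \cite{BCZ}.

The closest Hilbert space treatments of FBSDEs that we know are those of Meynard \cite{Me} and Keyworth \cite{K1,K2}, and both use the forward drift as a variable. For mean field equations with constant diffusion coefficient, Meynard characterizes solutions as zeros of monotone operators and computes them by extragradient methods. Keyworth treats systems without forward diffusion under general filtrations. He bounds the error by a fixed point residual, and obtains existence by continuation. What we add is the operator $\cE+\kappa\cJ$, which produces strong monotonicity even though $\cD$ may be degenerate and the forward noise coefficients depend on $(y,z,k)$.

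Section \ref{sec:2} fixes the notation and proves one lemma on stochastic integrals. Section \ref{sec:3} states and proves the theorem. Section \ref{sec:4} checks that the argument covers the Hamiltonian system of the forward LQ problem in \cite{XTM}.

\section{Notations and Preliminaries}\label{sec:2}

Let $W$ be a $d$-dimensional Brownian motion. Take an independent real L\'evy process whose L\'evy measure integrates $e^{c|x|}\mathbf 1_{\{|x|\ge1\}}$ for some $c>0$, and let $H^{(1)},H^{(2)},\dots$ be its Teugels martingales. Let $\FF=(\cF_t)_{0\le t\le T}$ be the augmented filtration of the two processes. The components of $M=(W,H^{(1)},H^{(2)},\dots)$ are square-integrable martingales with predictable covariations $\delta_{ij}t$. For $Z=(z,k)$ we write $Z\,dM=z\,dW+\sum_ik^{(i)}dH^{(i)}$. The representation theorem \cite{NS,BEE} says that every square-integrable, $\cF_T$-measurable, $\R^n$-valued $\xi$ can be written as
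\begin{equation}\label{eq:rep}
\xi=\E\xi+\int_0^TZ\,dM
\end{equation}
for a unique square-integrable predictable $Z$ with values in $\R^{n\times d}\times l^2(\R^n)$.

Both $Y$ and $h$ take values in the Hilbert space $\V=\R^n\times\R^{n\times d}\times l^2(\R^n)$. Pointwise norms and inner products are written $|\cdot|$ and $\langle\cdot,\cdot\rangle$. We use the following spaces.

$\bullet$ $L^2_{\cF_T}$ and $L^2_\FF$: square-integrable $\cF_T$-measurable variables, and square-integrable progressively measurable processes on $[0,T]$. In these spaces and their products, $\|\cdot\|$ and $(\cdot\,|\,\cdot)$ are the $L^2$ norm and inner product.

$\bullet$ $N^2_\FF$: processes $\theta=(x,y,z,k)\in L^2_\FF(\R^n\times\V)$ with $x,y$ c\`adl\`ag and
\[
\|\theta\|_N^2=\E\sup_{[0,T]}|x|^2+\E\sup_{[0,T]}|y|^2+\|z\|^2+\|k\|^2<\infty.
\]

$\bullet$ $\cQ$: deterministic histories $\Lambda=(\lambda,\nu,\rho,\varsigma):[-\delta,0]\to\R^n\times\V$ with $\lambda,\nu$ continuous and
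\[
\|\Lambda\|_\cQ^2=\sup|\lambda|^2+\sup|\nu|^2+\int_{-\delta}^0(|\rho|^2+|\varsigma|^2)\,dt<\infty.
\]

$\bullet$ $\cU=L^2_\FF(\V)\times L^2_\FF(\R^n)\times L^2_{\cF_T}(\R^n)$.

Elements of $L^2_\FF$ are identified $dt\otimes d\mathbb P$-a.e., and stochastic integrals use predictable representatives. Left limits do not change the class of a process, so we omit them.

For $\beta\ge0$ put $\|\phi\|_\pm^2=\E\int_0^Te^{\pm\beta t}|\phi(t)|^2dt$. If $\phi$ vanishes outside $[0,T]$, a change of variable and Jensen's inequality give
\begin{equation}\label{eq:shift}
\|\phi_-\|_-\le\|\phi\|_-,\qquad \|\phi_+\|_+\le\|\phi\|_+.
\end{equation}

Let $u=(a,\varphi,\eta)\in\cU$, and write $a=(\psi,\gamma)$, where $\psi$ is the $\R^n$-component. Define $x^u$ and $Y^u=(y^u,Z^u)$ by
\begin{equation}\label{eq:int}
dx^u=\psi\,dt+\gamma\,dM,\quad x^u(0)=0,\qquad
dy^u=\varphi\,dt+Z^u\,dM,\quad y^u(T)=\eta.
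\end{equation}
The pair $(y^u(0),Z^u)$ exists and is unique, by \eqref{eq:rep} applied to $\eta-\int_0^T\varphi\,dt$. Note that $x^u$ depends only on $a$, and $Y^u$ only on $(\varphi,\eta)$.

\begin{lem}\label{lem:lin}
The linear map $u\mapsto(x^u,Y^u)$ from $\cU$ to $N^2_\FF$ is bounded by a constant depending only on $T$. The bounded operator $\cJ u=(Y^u,x^u,-x^u(T))$ on $\cU$ satisfies
\begin{equation}\label{eq:skew}
\ip{u}{\cJ u}=0.
\end{equation}
Moreover, for $\beta>1$,
\begin{equation}\label{eq:small}
\|x^u\|_-^2\le\frac{1+T}{\beta}\|a\|_-^2,\qquad
\|Y^u\|_+^2\le\frac1{\beta-1}\|\varphi\|_+^2+e^{\beta T}\|\eta\|^2.
\end{equation}
\end{lem}

\begin{proof}
Boundedness follows from It\^o's isometry and Doob's inequality. In particular, the local martingales in the two uses of It\^o's formula below are martingales, by the Burkholder--Davis--Gundy inequality. The product rule gives
\[
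\ip{\eta}{x^u(T)}=\ip{\psi}{y^u}+\ip{\gamma}{Z^u}+\ip{\varphi}{x^u},
\]
which is \eqref{eq:skew}. Next, $\E|x^u(t)|^2\le(1+T)\,\E\int_0^t|a|^2ds$. Multiplying by $e^{-\beta t}$ and integrating proves the first bound in \eqref{eq:small}. For the second, It\^o's formula for $e^{\beta t}|y^u|^2$ gives
\[
\beta\|y^u\|_+^2+\|Z^u\|_+^2-e^{\beta T}\|\eta\|^2
\le2\|y^u\|_+\|\varphi\|_+
\le(\beta-1)\|y^u\|_+^2+\frac{\|\varphi\|_+^2}{\beta-1}.\qedhere
\]
\end{proof}

\section{FBSDELDAs with domination-monotonicity conditions}\label{sec:3}

We first state the hypotheses on the coefficients $(\Lambda,\Phi,\Gamma)$.

\begin{ass}\label{ass:lip}
(i) For fixed arguments, $\Phi$ is $\cF_T$-measurable and $\Gamma$ is progressively measurable. Also $\Lambda\in\cQ$, $\Phi(0)\in L^2_{\cF_T}$ and $\Gamma(\cdot,0,0,0)\in L^2_\FF$.

(ii) The maps $\Phi$, $h$ and $f$ are Lipschitz in $x$, in $(x,x_-,Y,Y_-,Y_+)$ and in $(x,x_-,x_+,Y,Y_+)$, respectively. They have a common constant $L>0$ for the sum of the norms of the listed arguments.
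\end{ass}

Extend $\theta=(x,Y)\in N^2_\FF$ by $\Lambda$ on $[-\delta,0)$ and by zero after $T$. Write $h[x,Y]$ and $f[x,Y]$ for the processes obtained by substituting it into the coefficients. For two such processes, $\wh\theta=\theta-\bar\theta$ vanishes outside $[0,T]$. Hence \eqref{eq:shift} gives, for every $\beta\ge0$,
\begin{equation}\label{eq:diag}
\|h[x,Y]-h[\bar x,Y]\|_-\le2L\|\wh x\|_-,\qquad
\|f[x,Y]-f[x,\bar Y]\|_+\le2L\|\wh Y\|_+.
\end{equation}
The coupling between the two equations is carried by
\[
\Delta h=h[\bar x,Y]-h[\bar x,\bar Y],\qquad
\Delta f=f[x,\bar Y]-f[\bar x,\bar Y],\qquad
\Delta\Phi=\Phi(x(T))-\Phi(\bar x(T)).
\]
By \eqref{eq:shift} with $\beta=0$,
\begin{equation}\label{eq:cross}
\|\Delta h\|\le3L\|\wh Y\|,\qquad
\|\Delta f\|\le3L\|\wh x\|,\qquad
\|\Delta\Phi\|\le L\|\wh x(T)\|.
\end{equation}

\begin{ass}\label{ass:dm}
There are constants $\mu,v$, a bounded $\cF_T$-measurable matrix $G$, and bounded progressively measurable processes of linear maps $A,\bar A:\R^n\to\R^m$ and $\mathbf B,\bar{\mathbf B}:\V\to\R^m$ with the following properties. Put
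\[
P\wh x=A\wh x+(\bar A\wh x)_+,\qquad Q\wh Y=\mathbf B\wh Y+(\bar{\mathbf B}\wh Y)_+.
\]

(i) Either $\mu>0$ and $v=0$ (Case 1), or $\mu=0$ and $v>0$ (Case 2).

(ii) (Domination.) For all $\theta,\bar\theta\in N^2_\FF$, almost surely,
\begin{align*}
&\int_0^T|\Delta h|\,dt\le\frac3\mu\int_0^T|Q\wh Y|\,dt&&\text{in Case 1},\\
&\int_0^T|\Delta f|\,dt\le\frac1v\int_0^T|P\wh x|\,dt,\qquad|\Delta\Phi|\le\frac1v|G\wh x(T)|&&\text{in Case 2}.
\end{align*}

(iii) (Monotonicity.) For all $\theta,\bar\theta\in N^2_\FF$,
\begin{equation}\label{eq:mono}
\begin{gathered}
\ip{\Delta\Phi}{\wh x(T)}\ge v\|G\wh x(T)\|^2,\\
\ip{h[x,Y]-h[\bar x,\bar Y]}{\wh Y}+\ip{f[x,Y]-f[\bar x,\bar Y]}{\wh x}\le-v\|P\wh x\|^2-\mu\|Q\wh Y\|^2.
\end{gathered}
\end{equation}
\end{ass}

\begin{rmk}\label{rmk:reading}
(i) We read three points in the statement of \cite{XTM} as follows. The history of $Y$ is prescribed on $[-\delta,0)$, as in their Section 4. The integral conditions are tested on processes, as in their proof. The coefficient $g$ is measured in $l^2(\R^n)$, as in their Assumption 2.1 and their proof. Remark \ref{rmk:ex} shows that the theorem is false under the other reading of any of these points.

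(ii) So read, Assumptions 3.1 and 3.2 of \cite{XTM} imply ours, after $L$ is multiplied by a numerical factor. In their notation $\mathbf BY=By+Cz+\sum_jD_jk^{(j)}$, and likewise for $\bar{\mathbf B}$. The constant $3/\mu$ comes from adding their inequalities for $b$, $\sigma$ and $g$. We need monotonicity only in expectation, and we do not need $\bar A$ and $\bar{\mathbf B}$ to vanish on $[0,\delta]$.

(iii) In the symmetric version of the monotonicity condition, both left sides in \eqref{eq:mono} change sign. The proof below covers it on replacing $\cJ$ by $-\cJ$.
\end{rmk}

We can now state the theorem of Xu, Tang and Meng \cite[Theorem 3.1]{XTM}.

\begin{thm}\label{thm:main}
Under Assumptions \ref{ass:lip} and \ref{ass:dm}, equation \eqref{eq:main} has a unique solution $\theta\in N^2_\FF$, and
\begin{equation}\label{eq:est1}
\|\theta\|_N^2\le K\Big(\|\Phi(0)\|^2+\|\Gamma(\cdot,0,0,0)\|^2+\|\Lambda\|_\cQ^2\Big).
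\end{equation}
Let $\bar\theta\in N^2_\FF$ solve \eqref{eq:main} with any other coefficients $(\bar\Lambda,\bar\Phi,\bar\Gamma)$ such that $\bar\Lambda\in\cQ$, $\bar\Phi(\bar x(T))\in L^2_{\cF_T}$ and $\bar\Gamma(\cdot,\bar\theta,\bar\theta_-,\bar\theta_+)\in L^2_\FF$, where $\bar\theta$ has history $\bar\Lambda$. Then
\begin{equation}\label{eq:est2}
\|\theta-\bar\theta\|_N^2\le K\Big(\|(\Phi-\bar\Phi)(\bar x(T))\|^2
+\|(\Gamma-\bar\Gamma)(\cdot,\bar\theta,\bar\theta_-,\bar\theta_+)\|^2+\|\Lambda-\bar\Lambda\|_\cQ^2\Big).
\end{equation}
The constant $K$ depends only on $T,L,\mu,v$ and the bounds of $G,A,\bar A,\mathbf B,\bar{\mathbf B}$.
\end{thm}

All constants below depend only on these quantities, except that $C_\varepsilon$ also depends on $\varepsilon$. The values of $C$ and $C_\varepsilon$ may change from line to line.

In \cite{XTM} the domination condition is stated for first powers and applied to squares. The next lemma supplies this passage. If domination is assumed pointwise or in mean square, its conclusion is immediate and it can be skipped. The cut-off in the proof is of the kind used to compare $l^p$ bounds for band matrices \cite{ABK}.

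\begin{lem}\label{lem:dom}
For every $\varepsilon>0$ and all $\theta,\bar\theta\in N^2_\FF$,
\begin{equation}\label{eq:dom}
\|\Delta h\|\le\varepsilon^2\|\wh Y\|+C_\varepsilon\|Q\wh Y\|\ \text{ in Case 1},\qquad
\|\Delta f\|\le\varepsilon^2\|\wh x\|+C_\varepsilon\|P\wh x\|\ \text{ in Case 2}.
\end{equation}
\end{lem}

\begin{proof}
Consider Case 1. Put $r=|\wh Y|+(|\wh Y|)_+$, so that $\|r\|\le2\|\wh Y\|$. Extend $r$, $\Delta h$ and $Q\wh Y$ by zero outside $[0,T]$. Fix an integer $N\ge1$ and an interval $I=[s_0,s_1)$ with rational ends and length less than $\delta$. Let $I_j=I+j\delta$, and let $\chi$ be the indicator of $I_0\cup\dots\cup I_{N+1}$.

Apply the domination condition with $\bar Y+\chi\wh Y$ in place of $Y$. On $I_1\cup\dots\cup I_N$ neither integrand changes, because $\chi=1$ at $t$ and at $t\pm\delta$. On $I_{-1}\cup I_0\cup I_{N+1}$ we have $|Q(\chi\wh Y)|\le Cr$. Everywhere else $Q(\chi\wh Y)=0$. Thus, almost surely, the inequality
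\[
\sum_{j=1}^N|\Delta h(s+j\delta)|\le C\sum_{j=1}^N|Q\wh Y(s+j\delta)|+C\sum_{j\in\{-1,0,N+1\}}r(s+j\delta)
\]
holds after integration over $s\in I$. There are countably many such $I$, so by Lebesgue differentiation it holds a.e.\ on $\R\times\Omega$. Take norms in $L^2(\R\times\Omega)$. Since the terms on the left are nonnegative,
\[
\sqrt N\,\|\Delta h\|\le CN\|Q\wh Y\|+6C\|\wh Y\|,
\]
with $C$ independent of $N$. Choose $N\ge36C^2\varepsilon^{-4}$. In Case 2, use $\bar x+\chi\wh x$, $\Delta f$ and $P$ in the same way.
\end{proof}

We now turn to the main argument. For $u\in\cU$, set $x=\lambda(0)+x^u$, $Y=Y^u$ and
\[
\Psi(u)=\big(h[x,Y],\,f[x,Y],\,\Phi(x(T))\big)\in\cU.
\]
By \eqref{eq:int}, the map $u\mapsto(x,Y)$ is a bijection from the fixed points of $\Psi$ onto the solutions of \eqref{eq:main} in $N^2_\FF$. By Lemma \ref{lem:lin}, \eqref{eq:diag} and \eqref{eq:cross}, $\Psi$ is Lipschitz. For $u,\bar u\in\cU$ with corresponding processes $\theta,\bar\theta$, write $\wh u=u-\bar u$, $\wh\Psi=\Psi(u)-\Psi(\bar u)$ and
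\[
\cD=\mu\|Q\wh Y\|^2+v\|P\wh x\|^2+v\|G\wh x(T)\|^2.
\]
Since $\cJ\wh u=(\wh Y,\wh x,-\wh x(T))$, the monotonicity condition gives $\ip{\wh\Psi}{\cJ\wh u}\le-\cD$. Together with \eqref{eq:skew}, this yields
\begin{equation}\label{eq:J}
\ip{\wh u-\wh\Psi}{\cJ\wh u}\ge\cD.
\end{equation}

Next we show that $\Psi$ is a contraction in a weighted norm, up to an error controlled by $\cD$. Fix $\beta=1+64L^2(1+T)$. For $p,q>0$ define
\[
\cE(a,\varphi,\eta)=\big(p^2e^{-\beta t}a,\ q^2e^{\beta t}\varphi,\ q^2(\beta-1)e^{\beta T}\eta\big),\qquad
\|u\|_\cE^2=\ip{u}{\cE u}.
\]
This is an equivalent Hilbert norm on $\cU$.

\begin{lem}\label{lem:key}
There are constants $p,q,\kappa>0$ such that, for all $u,\bar u\in\cU$,
\[
\|\wh\Psi\|_\cE^2\le\tfrac12\|\wh u\|_\cE^2+2\kappa\cD.
\]
\end{lem}

\begin{proof}
Split
\[
\wh\Psi=\big(h[x,Y]-h[\bar x,Y],\ f[x,Y]-f[x,\bar Y],\ 0\big)+(\Delta h,\Delta f,\Delta\Phi).
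\]
By \eqref{eq:diag} and \eqref{eq:small}, the squared $\cE$-norm of the first term is at most
\[
4L^2\big(p^2\|\wh x\|_-^2+q^2\|\wh Y\|_+^2\big)\le\frac{4L^2(1+T)}{\beta-1}\|\wh u\|_\cE^2=\frac1{16}\|\wh u\|_\cE^2.
\]
Put $\Sigma=p\|\Delta h\|+q\|\Delta f\|+q\|\Delta\Phi\|$. Then, with $C$ independent of $p$ and $q$,
\begin{equation}\label{eq:two}
\|\wh\Psi\|_\cE\le\tfrac14\|\wh u\|_\cE+C\Sigma,\qquad
p\|\wh x\|+p\|\wh x(T)\|+q\|\wh Y\|\le C\|\wh u\|_\cE.
\end{equation}
The second bound is Lemma \ref{lem:lin} applied to $(p\wh a,q\wh\varphi,q\wh\eta)$. We give a small weight $\varepsilon$ to the equation whose coupling is not dominated, and use \eqref{eq:cross} and \eqref{eq:dom}.

\textbf{Case 1.} With $(p,q)=(1,\varepsilon)$,
\[
\Sigma\le\varepsilon^2\|\wh Y\|+C_\varepsilon\|Q\wh Y\|+3L\varepsilon\big(\|\wh x\|+\|\wh x(T)\|\big).
\]

\textbf{Case 2.} With $(p,q)=(\varepsilon,1)$, and using also the domination of $\Delta\Phi$,
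\[
\Sigma\le3L\varepsilon\|\wh Y\|+\varepsilon^2\|\wh x\|+C_\varepsilon\|P\wh x\|+v^{-1}\|G\wh x(T)\|.
\]

In both cases \eqref{eq:two} gives $\|\wh\Psi\|_\cE\le(\frac14+C\varepsilon)\|\wh u\|_\cE+C_\varepsilon\sqrt\cD$. Fix $\varepsilon$ with $C\varepsilon\le\frac14$, square, and take $\kappa=C_\varepsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:key},
\[
\ip{\wh u-\wh\Psi}{\cE\wh u}\ge\tfrac12\|\wh u\|_\cE^2-\tfrac12\|\wh\Psi\|_\cE^2\ge\tfrac14\|\wh u\|_\cE^2-\kappa\cD.
\]
Add $\kappa$ times \eqref{eq:J} and put $\cT=\cE+\kappa\cJ$. For a constant $c>0$ we obtain
\begin{equation}\label{eq:coer}
\ip{\wh u-\wh\Psi}{\cT\wh u}\ge c\|\wh u\|^2\qquad\text{for all }u,\bar u\in\cU.
\end{equation}

\emph{Existence and uniqueness.} Let $F(u)=\cT^*(u-\Psi(u))$, and let $\ell>c$ be a Lipschitz constant of $F$. By \eqref{eq:coer}, with $\tau=c/\ell^2$,
\[
\|\wh u-\tau(F(u)-F(\bar u))\|^2\le(1-2\tau c+\tau^2\ell^2)\|\wh u\|^2=(1-c^2/\ell^2)\|\wh u\|^2.
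\]
Thus $u\mapsto u-\tau F(u)$ is a contraction, and $F$ has exactly one zero. By \eqref{eq:skew}, $\ip{\cT^*w}{w}=\|w\|_\cE^2$ for all $w\in\cU$, so $\cT^*$ is injective. Hence $\Psi$ has exactly one fixed point $u$, and \eqref{eq:main} has exactly one solution $\theta$.

\emph{The estimates.} Since $u=\Psi(u)$, inequality \eqref{eq:coer} gives
\begin{equation}\label{eq:res}
\|u-\bar u\|\le c^{-1}\|\cT\|\,\|\bar u-\Psi(\bar u)\|\qquad\text{for all }\bar u\in\cU.
\end{equation}
Now let $\bar\theta$ be as in the theorem, with its own history $\bar\Lambda$. Let $\bar u$ and $\tilde u$ be the values of $(\bar h,\bar f,\bar\Phi)$ and $(h,f,\Phi)$ along $\bar\theta$, respectively. Then $\|\bar u-\tilde u\|^2$ is the sum of the first two terms in the parentheses in \eqref{eq:est2}. The equation for $\bar\theta$ says that $\bar x=\bar\lambda(0)+x^{\bar u}$ and $\bar Y=Y^{\bar u}$. So $\Psi(\bar u)$ is the value of $(h,f,\Phi)$ along $(\bar x+\lambda(0)-\bar\lambda(0),\bar Y)$ with history $\Lambda$. The Lipschitz condition therefore gives $\|\tilde u-\Psi(\bar u)\|\le C\|\Lambda-\bar\Lambda\|_\cQ$. By Lemma \ref{lem:lin} and \eqref{eq:res},
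\[
\|\theta-\bar\theta\|_N\le|\lambda(0)-\bar\lambda(0)|+C\|u-\bar u\|\le C\big(\|\bar u-\tilde u\|+\|\Lambda-\bar\Lambda\|_\cQ\big).
\]
This is \eqref{eq:est2}. Taking $(\bar\Lambda,\bar\Phi,\bar\Gamma)=0$ and $\bar\theta=0$ gives \eqref{eq:est1}.
\end{proof}

\begin{rmk}\label{rmk:op}
(i) By \eqref{eq:skew}, $\cJ^*=-\cJ$. So the iteration in the proof is
\[
u\longmapsto u-\tau(\cE-\kappa\cJ)(u-\Psi(u)).
\]
It converges geometrically from any starting point. Each step needs only an evaluation of the coefficients and the linear operations \eqref{eq:int}.

(ii) For existence and uniqueness, the maps $h[\cdot],f[\cdot]:N^2_\FF\to L^2_\FF$ entered only through \eqref{eq:diag}, \eqref{eq:cross}, \eqref{eq:mono} and \eqref{eq:dom}. They need not act pointwise, and $\lambda(0)$ may be replaced by any initial vector.
\end{rmk}

\begin{rmk}\label{rmk:ex}
The following examples justify Remark \ref{rmk:reading}(i). They play no part in the proof. Coefficients that are not mentioned are zero.

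(i) If $f=\Phi=0$, then $y(0)=0$. So $y(0)$ cannot be prescribed.

(ii) Let $n=1$ and $T=2\pi$. Let $(b,f)=(y,-x)$ for $t<\pi/2$ and $(b,f)=(-y,0)$ afterwards. Tested only on constant vectors, the integral conditions hold with $\mu=\frac12$ and $QY=y$. Yet both $0$ and $(x,y)=(\sin(t\wedge\frac\pi2),\cos(t\wedge\frac\pi2))$ are solutions.

(iii) Suppose that there are infinitely many Teugels martingales. Let $n=2$ and $N\ge2$, let $O$ be the rotation by $\pi/2$, and let $e$ be a unit vector. With $s=\sum_{i\le N}k^{(i)}$, put
\[
g^{(i)}=-\frac{Os}N-\frac{2s}{N^2}\quad(i\le N),\qquad
\Phi(x)=Ox+\frac e{\sqrt N}\sum_{i\le N}H^{(i)}(T),\qquad
QY=\frac{\sqrt2\,s}N.
\]
Monotonicity holds with $\mu=1$, and $|g^{(i)}|\le|QY|$ for each $i$. The Lipschitz constants, the bound of $Q$ and $\|\Phi(0)\|$ are bounded in $N$. But the terminal condition forces $k^{(i)}=Og^{(i)}+e/\sqrt N$ for $i\le N$. Summing gives $|s|=N^{3/2}/2$, so $|k|\ge N/2$. Thus \eqref{eq:est1} fails if domination is imposed only on each $g^{(i)}$ separately.
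\end{rmk}

\section{Application to a linear quadratic problem}\label{sec:4}

We close with the Hamiltonian system of the forward LQ problem in \cite[Section 4.1]{XTM}. Its delayed control contains conditional expectations given $\cF_{t-\delta}$, so its coefficients do not act pointwise. By Remark \ref{rmk:op}(ii), this causes no difficulty.

Let $\mathsf A,\bar{\mathsf A}:\R^n\to\V$ and $\mathsf B,\bar{\mathsf B}:\R^m\to\V$ be bounded progressively measurable processes of linear maps. They collect the coefficients of the state equation. Let $\mathsf Q,\mathsf S,\mathsf R$ be bounded progressively measurable cost matrices, written $\widetilde Q,\widetilde S,\widetilde R$ in \cite{XTM}. Let $\mathsf G$ be a bounded $\cF_T$-measurable matrix, and let $\mathsf Q,\mathsf R,\mathsf G$ be symmetric. The Hamiltonian system is \eqref{eq:main} with a given $x(0)\in\R^n$, a history $\Lambda\in\cQ$, $\Phi(x)=\mathsf Gx$ and
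\begin{equation}\label{eq:ham}
\left\{\begin{aligned}
h[x,Y]&=\mathsf Ax+\bar{\mathsf A}x_-+\mathsf B\alpha+\bar{\mathsf B}\alpha_-,\\
f[x,Y]&=-\mathsf A^*Y-(\bar{\mathsf A}^*Y)_+-\mathsf Qx-\mathsf S^\top\alpha,\\
\alpha&=-\mathsf R^{-1}(QY+\mathsf Sx),\qquad QY=\mathsf B^*Y+(\bar{\mathsf B}^*Y)_+.
\end{aligned}\right.
\end{equation}
On $[-\delta,0)$ the control $\alpha$ is a given deterministic square-integrable function.

\begin{thm}
Suppose that $\mathsf G\ge0$, that $\mathsf R$ is uniformly positive definite, and that $\mathsf Q-\mathsf S^\top\mathsf R^{-1}\mathsf S\ge0$. Then the Hamiltonian system \eqref{eq:ham} has a unique solution in $N^2_\FF$.
\end{thm}

\begin{proof}
The map $h$ involves only present and delayed values of $x$, and $f$ only present and anticipated values of $Y$. So \eqref{eq:shift} gives \eqref{eq:diag} and \eqref{eq:cross} for some $L$. It also gives $\|\Delta h\|\le C\|Q\wh Y\|$, which implies \eqref{eq:dom} in Case 1. For processes vanishing outside $[0,T]$ we have $\ip{\phi_-}{\phi'}=\ip{\phi}{\phi'_+}$. Hence the left side of the second inequality in \eqref{eq:mono} equals
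\[
\ip{\wh\alpha}{Q\wh Y-\mathsf S\wh x}-\ip{\mathsf Q\wh x}{\wh x}
=-\ip{\mathsf R^{-1}Q\wh Y}{Q\wh Y}-\ip{(\mathsf Q-\mathsf S^\top\mathsf R^{-1}\mathsf S)\wh x}{\wh x}.
\]
Since $\mathsf R$ is bounded and $\mathsf G\ge0$, \eqref{eq:mono} holds with $v=0$ and some $\mu>0$. Remark \ref{rmk:op}(ii) completes the proof.
\end{proof}

\end{document}
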